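\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\E{{\rm E}}
\def\cO{{\cal O}}
\def\ep{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of asymptotic normality for partially hidden
diffusion processes sampled at discrete times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-dimensional ergodic diffusion is sampled with step $h_n$, and a value
is recorded only when it exceeds a known threshold. Iacus, Uchida and Yoshida
established the joint asymptotic normality of contrast estimators of the
diffusion and drift parameters when $nh_n\to\infty$ and $nh_n^2\to0$. We give
a short, self-contained proof of their theorem. With probability tending to
one, both contrasts obey the same exact formula
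$v^2Q_n(\theta)-2vZ_n(\theta)$ on the whole parameter set, where $v$ is the
rescaled distance to the true value. The rates and the limit law are read off
from this formula, without first proving consistency and without studying the
Hessian. An example shows that the identifiability assumption has to refer to
the visible half-line.
\end{abstract}

\section{Introduction}
Let $X$ solve the one-dimensional stochastic differential equation
$$
dX(t)=b(X(t),\theta_2)\,dt+\sigma(X(t),\theta_1)\,dW_t ,
$$
and suppose that $\theta=(\theta_1,\theta_2)$ is to be estimated from the
values of $X$ at the times $t_i=ih_n$, $0\le i\le n$. For a complete sample,
Gaussian contrast estimators were developed by Florens-Zmirou (1989), Yoshida
(1992) and Kessler (1997), among others. Iacus, Uchida and Yoshida (2009),
hereafter IUY, treated the case where $X(t_i)$ is seen only if it lies above a
threshold $\tau$, as happens in the detection of faint signals. Their main
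theorem gives the joint normal limit of a two-step estimator, at the rates
$\sqrt n$ for $\theta_1$ and $\sqrt{nh_n}$ for $\theta_2$. For related
observation schemes see Bibbona and Ditlevsen (2013) and Huang (2026).

The proof in IUY is the only one we know for this model. It establishes in
turn the uniform convergence of each contrast, the consistency of each
estimator, the normality of the score and the uniform convergence of the
Hessian, and it estimates the effect of the threshold anew at every stage.
For complete samples the theory has since been streamlined by S{\o}rensen
(2024) and Yoshida (2011, 2021). The former requires estimating functions that
are smooth in the observations, which excludes the indicators needed here. The
latter goes through a large deviation inequality. It also yields convergence
of moments, but it asks for rates in the law of large numbers, and none are
assumed here.

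Our proof starts from the fact that each contrast is affine in a single
residual, with coefficients that vanish to first and second order at the true
parameter. Dividing out these zeros gives the exact formula (\ref{exact})
below, which is the same for the two contrasts. Comparing its value at the
estimator with its value at the true parameter gives the rate of convergence.
A second comparison gives the limit law. The threshold is handled once and for
all by a union bound and by an approximation in $L^1$. No preliminary
consistency, likelihood equation, Hessian or tightness criterion for random
fields is needed, and the only conditional moments of the increments of $X$
that we compute are the first two. The limit theorems we quote are the ergodic
theorem and the martingale central limit theorem.

The individual devices are known, and our contribution is to combine them in
this way. Normalizing by the distance to the true parameter is in the spirit
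of the likelihood ratio inequalities of Gassiat (2002). The second comparison
is a classical argument for M-estimators, see Pollard (1985) and van der Vaart
(1998, Theorem 5.23). A global quadratic lower bound for the limiting contrast
and Sobolev-type bounds for suprema are used by Yoshida (2011). The
replacement of the increments of $X$ by Brownian ones is standard, see Jacod
and Protter (2012), and so is the simultaneous control of all increments, see
Mancini (2009). The tail bound for a single increment is that of IUY.

One assumption needs care. In the preprint version of IUY, to which we refer
throughout, identifiability is stated without restricting the coefficients to
$x>\tau$. Their proof uses the restricted form, and without it the theorem is
false (Remark \ref{rem:A7}). We therefore state the assumption in that form.

Section \ref{sec:model} describes the model, the assumptions and the
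contrasts. The theorems are stated in Section \ref{sec:main} and proved in
Section \ref{sec:proofs}.

\section{Model of observation and assumptions}\label{sec:model}
The parameter ranges over a compact rectangle $\Theta\subset{\bf R}^2$ whose
interior contains the true value $\theta_0=(\theta_{1,0},\theta_{2,0})$. We
write $b^*=b(\cdot,\theta_{2,0})$ and $\sigma^*=\sigma(\cdot,\theta_{1,0})$,
so that
\begin{equation}\label{sde}
dX(t)=b^*(X(t))\,dt+\sigma^*(X(t))\,dW_t ,
\end{equation}
where $W$ is a Brownian motion for a filtration $({\cal F}_t)$ to which $X$ is
adapted. Put
$$
X_i=X(t_i),\quad \Delta_iX=X_i-X_{i-1},\quad b_i^*=b^*(X_i),\quad
\sigma_i^*=\sigma^*(X_i),\quad \partial_k=\partial/\partial\theta_k .
$$
The value $X_i$ is recorded if and only if $X_i>\tau$. All limits are taken as
$n\to\infty$, with $h_n\to0$, $nh_n\to\infty$ and $nh_n^2\to0$. A function of
$(x,\theta)$ has \emph{polynomial growth} if its absolute value is at most
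$C(1+|x|)^C$. Here and below, $C$ is a constant that does not depend on $x$,
$\theta$, $i$ or $n$.

\subsection*{Assumptions}
\begin{enumerate}
\item[A1] The functions $b^*$ and $\sigma^*$ are Lipschitz.
\item[A2] The solution $X$ of (\ref{sde}) is stationary and ergodic, with
invariant law $\nu$. In particular $X(0)$ has law $\nu$.
\item[A3] The law $\nu$ has finite moments of every order.
\item[A4] $\inf_{x,\theta_1}\sigma^2(x,\theta_1)>0$.
\item[A5] The functions $b$ and $\sigma$ are $C^2$ in $x$. They and their
first two $x$-derivatives have polynomial growth.
\item[A6] The functions listed in A5 are $C^3$ in $\theta$, and their
$\theta$-derivatives up to order three have polynomial growth.
\item[A7] If $b(x,\theta_2)=b^*(x)$ and $\sigma(x,\theta_1)=\sigma^*(x)$ for
all $x>\tau$, then $\theta=\theta_0$.
\end{enumerate}

\subsection*{The contrast functions}
Fix $\alpha\in(0,1/2)$ and levels $\tau_n>\tau$ with $\tau_n\to\tau$ and
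$h_n^\alpha/(\tau_n-\tau)=O(1)$. With $\chi$ denoting an indicator, the
contrasts of IUY are
\begin{align*}
g_n(\theta_1)&=\sum_{i=1}^n g(i;\theta_1)\,\chi_{\{X_{i-1}>\tau_n,\,X_i>\tau\}},\\
\ell_n(\theta)&=\sum_{i=1}^n \ell(i;\theta)\,\chi_{\{X_{i-1}>\tau_n,\,X_i>\tau\}},
\end{align*}
where
\begin{align*}
g(i;\theta_1)&=\log\sigma^2(X_{i-1},\theta_1)
 +\frac{(\Delta_iX)^2}{h_n\sigma^2(X_{i-1},\theta_1)},\\
\ell(i;\theta)&=\log\sigma^2(X_{i-1},\theta_1)
 +\frac{(\Delta_iX-h_nb(X_{i-1},\theta_2))^2}{h_n\sigma^2(X_{i-1},\theta_1)} .
\end{align*}

\section{Consistent and asymptotically normal estimators}\label{sec:main}
Let $\hat\theta_{1,n}$ be any measurable minimizer of $g_n$, let
$\hat\theta_{2,n}$ be any measurable minimizer of
$\ell_n(\hat\theta_{1,n},\cdot)$, and put
$\hat\theta_n=(\hat\theta_{1,n},\hat\theta_{2,n})$. The three theorems below
are those of IUY, with the same numbers. The first two are not used in our
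proof of the third. We include them because they follow in a few lines.

\begin{theorem}\label{thm1}
If A1--A7 hold, then $\hat\theta_{1,n}\overset{p}{\to}\theta_{1,0}$.
\end{theorem}

\begin{theorem}\label{thm2}
If A1--A7 hold, then $\hat\theta_{2,n}\overset{p}{\to}\theta_{2,0}$.
\end{theorem}

For the main result, define $\Sigma={\rm diag}(\Sigma_1,\Sigma_2)$ by
$$
\Sigma_1=2\int_{x>\tau}
\Bigl(\frac{\partial_1\sigma(x,\theta_{1,0})}{\sigma^*(x)}\Bigr)^2\nu(dx),
\qquad
\Sigma_2=\int_{x>\tau}
\Bigl(\frac{\partial_2b(x,\theta_{2,0})}{\sigma^*(x)}\Bigr)^2\nu(dx).
$$

\begin{theorem}\label{thm3}
If A1--A7 hold and $\Sigma$ is invertible, then
$$
\begin{pmatrix}\sqrt n\,(\hat\theta_{1,n}-\theta_{1,0})\\
\sqrt{nh_n}\,(\hat\theta_{2,n}-\theta_{2,0})\end{pmatrix}
\overset{d}{\to}N(0,\Sigma^{-1}).
$$
\end{theorem}

\begin{remark}\label{rem:A7}
In A7, ``all $x>\tau$'' cannot be replaced by ``all $x$''. Take a smooth
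$\psi\not\equiv0$ with compact support in $(-\infty,\tau)$, and let
$$
\sigma(x,\theta_1)=\theta_1,\qquad
b(x,\theta_2)=-\theta_2^2x+(\theta_2-1)\psi(x)
$$
on $\Theta=[1/2,2]\times[-2,2]$, with $\theta_0=(1,1)$. The true process is a
stationary Ornstein--Uhlenbeck process, A1--A6 hold, $\Sigma$ is invertible,
and the coefficients on the whole line determine $\theta$. But $\ell_n$ is
even in $\theta_2$. Hence $-|\hat\theta_{2,n}|$ is also a minimizer, and it
does not converge to $1$. Our A7 is equivalent to what the proof in IUY uses,
namely that the two limiting contrasts are minimal only at the true values.
\end{remark}

\section{Proofs}\label{sec:proofs}
We translate $\Theta$ so that $\theta_0=0$. We write $h=h_n$, which we may
assume to be at most $1$, and
$\E_i=\E[\,\cdot\,|{\cal F}_{t_i}]$. The index $k$ takes the values $1$ and
$2$. The symbol $\cO(u)$ stands for a random variable whose $L^p$-norm is at
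most $C_pu$ for every $p\geq1$, uniformly in $n$ and in the time indices. Such
bounds multiply, by H\"older's inequality, and are preserved by conditional
expectations. By A1--A3 and the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{incr}
X(s)-X_{i-1}=\cO(h^{1/2}),\qquad t_{i-1}\le s\le t_i .
\end{equation}

\subsection*{An exact formula for the contrasts}
Let $\Omega_n=\{\max_{i\le n}|\Delta_iX|<\tau_n-\tau\}$. Markov's inequality
with exponent $p=4/(1-2\alpha)$ gives
$$
P(\Omega_n^c)\le Cn\,h^{p/2}(\tau_n-\tau)^{-p}\le Cnh^2\to0 .
$$
On $\Omega_n$, the inequality $X_{i-1}>\tau_n$ implies $X_i>\tau$. So on this
event the indicator in both contrasts equals
$\chi_{i-1}:=\chi_{\{X_{i-1}>\tau_n\}}$, which is
${\cal F}_{t_{i-1}}$-measurable.

Define the residuals
$$
\ep_{1,i}=\frac{(\Delta_iX)^2}{h\,\sigma_{i-1}^{*2}}-1,\qquad
\ep_{2,i}=\frac{\Delta_iX-hb_{i-1}^*}{\sqrt h\,\sigma_{i-1}^*},
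$$
and, for a function $f$ of $x$, put $\mu(f)=\int_{x>\tau}f\,d\nu$ and
$$
\mu_n(f)=\frac1n\sum_{i=1}^n\chi_{i-1}f(X_{i-1}),\qquad
S_{k,n}(f)=\frac1{\sqrt n}\sum_{i=1}^n\chi_{i-1}f(X_{i-1})\,\ep_{k,i}.
$$
Let $\rho=\sigma^{*2}/\sigma^2(\cdot,\theta_1)$ and
$\beta=(b(\cdot,\theta_2)-b^*)/\sigma^*$. With these functions evaluated at
$X_{i-1}$, we have
\begin{equation}\label{affine}
\begin{aligned}
g(i;\theta_1)-g(i;0)&=(\rho-1-\log\rho)+(\rho-1)\,\ep_{1,i},\\
\ell(i;\theta)-\ell(i;\theta_1,0)&=h\rho\beta^2-2\sqrt h\,\rho\beta\,\ep_{2,i}.
\end{aligned}
\end{equation}
Now divide out the zeros of the coefficients by setting
$$
q_1=\frac{\rho-1-\log\rho}{\theta_1^2},\qquad z_1=\frac{1-\rho}{2\theta_1},
\qquad q_2=\rho\,\Bigl(\frac{\beta}{\theta_2}\Bigr)^2,\qquad
z_2=\rho\,\frac{\beta}{\theta_2}.
$$
If $F(0)=0$, then $F(u)/u=\int_0^1F'(su)\,ds$. If also $F'(0)=0$, then
$F(u)/u^2=\int_0^1(1-s)F''(su)\,ds$. By A4--A6, the quotients above therefore
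extend to $\theta_k=0$. Each $q_k$ and $z_k$ is then the product of a $C^1$
function of $\theta_1$ and a $C^1$ function of $\theta_2$. These four
functions and their derivatives $\partial_1$, $\partial_2$,
$\partial_1\partial_2$ are continuous in $\theta$ and have polynomial growth.
At $\theta=0$,
\begin{equation}\label{origin}
z_1=\partial_1\sigma/\sigma^*,\qquad q_1=2z_1^2,\qquad
z_2=\partial_2b/\sigma^*,\qquad q_2=z_2^2 .
\end{equation}
Put $Q_k(\theta)=\mu(q_k(\cdot,\theta))$, which is continuous and satisfies
$Q_k(0)=\Sigma_k$, and
$$
Q_{k,n}(\theta)=\mu_n(q_k(\cdot,\theta)),\qquad
Z_{k,n}(\theta)=S_{k,n}(z_k(\cdot,\theta)).
$$
Let $v_1=\sqrt n\,\theta_1$ and $v_2=\sqrt{nh}\,\theta_2$. Summing
(\ref{affine}) shows that, on $\Omega_n$ and for all $\theta\in\Theta$, the
differences $g_n(\theta_1)-g_n(0)$ and $\ell_n(\theta)-\ell_n(\theta_1,0)$ are
equal to $H_{1,n}(\theta)$ and $H_{2,n}(\theta)$ respectively, where
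\begin{equation}\label{exact}
H_{k,n}(\theta)=v_k^2\,Q_{k,n}(\theta)-2v_k\,Z_{k,n}(\theta).
\end{equation}
Thus, on $\Omega_n$, changing the $k$th coordinate of $\hat\theta_n$ cannot
decrease $H_{k,n}$. Changing it to $0$ gives $H_{k,n}(\hat\theta_n)\le0$. If
$\hat v_k$ denotes the value of $v_k$ at $\hat\theta_n$, it follows that
\begin{equation}\label{basic}
|\hat v_k|\,Q_{k,n}(\hat\theta_n)\le2\sup_\Theta|Z_{k,n}|
\qquad\mbox{on }\Omega_n .
\end{equation}

We also record the consequence of A7 that will be used:
\begin{equation}\label{ident}
Q_k(\theta)>0\qquad\mbox{whenever }\theta_k\ne0 .
\end{equation}
Indeed, $\sigma$ has constant sign by A4--A6. So A7, applied to $(\theta_1,0)$
or $(0,\theta_2)$, shows that the continuous function $q_k(\cdot,\theta)\ge0$
is positive on some open interval $U\subset(\tau,\infty)$. If $\nu(U)$ were
zero, then by stationarity and path continuity $X$ would almost surely never
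enter $U$. This is impossible, because a diffusion on ${\bf R}$ with Lipschitz
coefficients and $\sigma^{*2}>0$ reaches any point from any other with
positive probability (Karatzas and Shreve, 1991, Section 5.5.C).

\subsection*{Convergence of the coefficients}
We write $\|f\|_p$ for the norm in $L^p(\nu)$.

\begin{lemma}\label{lem:lln}
For $f\in L^1(\nu)$ we have $\E|\mu_n(f)|\le\|f\|_1$ and
$\E|\mu_n(f)-\mu(f)|\to0$.
\end{lemma}

\begin{proof}
The bound follows from stationarity. For a bounded Lipschitz function $\phi$,
(\ref{incr}) and the ergodic theorem give
$$
A_n:=\frac1n\sum_{i=1}^n\phi(X_{i-1})
=\frac1{nh}\int_0^{nh}\phi(X(t))\,dt+\cO(h^{1/2})\to\int\phi\,d\nu
\quad\mbox{in }L^1 .
$$
By stationarity again,
$\E|\mu_n(f)-A_n|\le\|f\chi_{(\tau_n,\infty)}-\phi\|_1$. Since
$\chi_{(\tau_n,\infty)}\to\chi_{(\tau,\infty)}$ pointwise, we obtain
$$
\limsup_n\E|\mu_n(f)-\mu(f)|\le2\|f\chi_{(\tau,\infty)}-\phi\|_1 .
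$$
The right side can be made arbitrarily small, because bounded Lipschitz
functions are dense in $L^1(\nu)$.
\end{proof}

\begin{lemma}\label{lem:clt}
For $f,f_1,f_2\in L^4(\nu)$ we have $\E|S_{k,n}(f)|\le C\|f\|_4$, with $C$
independent of $f$, and
$$
\bigl(S_{1,n}(f_1),S_{2,n}(f_2)\bigr)\overset{d}{\to}
N\bigl(0,{\rm diag}(2\mu(f_1^2),\mu(f_2^2))\bigr).
$$
\end{lemma}

\begin{proof}
Let $\zeta_i=(W_{t_i}-W_{t_{i-1}})/\sqrt h$, $\eta_{1,i}=\zeta_i^2-1$ and
$\eta_{2,i}=\zeta_i$. We first show that
\begin{equation}\label{resid}
\ep_{k,i}=\eta_{k,i}+\cO(h^{1/2}),\qquad \E_{i-1}\ep_{k,i}=\cO(h).
\end{equation}
Put $M_i=\int_{t_{i-1}}^{t_i}\sigma^*(X(s))\,dW_s$, so that $\E_{i-1}M_i=0$.
By A1, (\ref{incr}) and the Burkholder--Davis--Gundy inequality,
$$
\Delta_iX=hb_{i-1}^*+M_i+\cO(h^{3/2}),\qquad
M_i=\sqrt h\,\sigma_{i-1}^*\zeta_i+\cO(h).
$$
In view of A4, this gives (\ref{resid}) for $k=2$. Squaring yields
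$$
(\Delta_iX)^2=M_i^2+2hb_{i-1}^*M_i+\cO(h^2)
=h\sigma_{i-1}^{*2}\zeta_i^2+\cO(h^{3/2}).
$$
By A3, A5 and It\^o's formula for the $C^2$ function $\sigma^{*2}$, we have
$\E_{i-1}\sigma^{*2}(X(s))=\sigma_{i-1}^{*2}+\cO(h)$ for
$t_{i-1}\le s\le t_i$. Hence
$$
\E_{i-1}M_i^2=\int_{t_{i-1}}^{t_i}\E_{i-1}\sigma^{*2}(X(s))\,ds
=h\sigma_{i-1}^{*2}+\cO(h^2),
$$
and (\ref{resid}) follows for $k=1$.

Define $\bar S_{k,n}$ like $S_{k,n}$, with $\eta_{k,i}$ in place of
$\ep_{k,i}$. By (\ref{resid}), $\ep_{k,i}-\eta_{k,i}$ is the sum of a
martingale difference that is $\cO(h^{1/2})$ and a term that is $\cO(h)$. We
use orthogonality for the former and the triangle inequality for the latter.
Together with H\"older's inequality and stationarity, this gives
$$
\E|S_{k,n}(f)-\bar S_{k,n}(f)|\le C\|f\|_4\,(h^{1/2}+\sqrt n\,h)\to0 .
$$
Orthogonality also gives $\E\bar S_{k,n}(f)^2\le2\|f\|_2^2$, so the asserted
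bound holds.

The summands $\xi_i$ of $\bar S_{1,n}(f_1)+\bar S_{2,n}(f_2)$ are martingale
differences. Since $\zeta_i$ is standard normal and independent of
${\cal F}_{t_{i-1}}$, Lemma \ref{lem:lln} gives
$$
\sum_{i=1}^n\E_{i-1}\xi_i^2=\mu_n(2f_1^2+f_2^2)\overset{p}{\to}
s^2:=\mu(2f_1^2+f_2^2),\qquad
\sum_{i=1}^n\E\xi_i^4=O(1/n).
$$
By the martingale central limit theorem, these two conditions with constant
$s^2$ imply $\sum_i\xi_i\overset{d}{\to}N(0,s^2)$ (Hall and Heyde, 1980,
Corollary 3.1 and the remarks after it). Replacing $f_1$ and $f_2$ by
arbitrary multiples gives the joint limit.
\end{proof}

It remains to make these statements uniform in $\theta$. For $\delta>0$ let
$\Theta_\delta=\Theta\cap[-\delta,\delta]^2=I_1\times I_2$. If $F$,
$\partial_1F$, $\partial_2F$ and $\partial_1\partial_2F$ are continuous on
$\Theta$, the fundamental theorem of calculus gives
$$
\sup_{\Theta_\delta}|F-F(0)|\le\int_{I_1}|\partial_1F(s,0)|\,ds
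+\int_{I_2}|\partial_2F(0,t)|\,dt
+\int_{\Theta_\delta}|\partial_1\partial_2F(\theta)|\,d\theta .
$$
We apply this to $F=Q_{k,n}-Q_k$ and to $F=Z_{k,n}$ and take expectations,
noting that the derivatives commute with $\mu$, $\mu_n$ and $S_{k,n}$. By A3,
polynomial growth and the two lemmas, the expectations of $|F(0)|$ and of the
three integrands are bounded uniformly in $n$ and $\theta$. In the first case
they also tend to zero for each $\theta$, so dominated convergence applies.
Since $\Theta_\delta=\Theta$ for large $\delta$, we conclude that
\begin{gather}
\sup_\Theta|Q_{k,n}-Q_k|\overset{p}{\to}0,\qquad
\sup_\Theta|Z_{k,n}|=O_p(1),\label{unif}\\
\E\sup_{\Theta_\delta}|Z_{k,n}-Z_{k,n}(0)|\le C(\delta+\delta^2)
\qquad\mbox{for all }\delta>0.\label{equi}
\end{gather}

\begin{proof}[Proof of Theorems \ref{thm1} and \ref{thm2}]
Divide (\ref{basic}) by $\sqrt n$ if $k=1$ and by $\sqrt{nh}$ if $k=2$. By
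(\ref{unif}), $|\hat\theta_{k,n}|\,Q_k(\hat\theta_n)\overset{p}{\to}0$. By
(\ref{ident}), the continuous function $|\theta_k|\,Q_k(\theta)$ is bounded
away from zero on each compact set
$\{\theta\in\Theta:|\theta_k|\ge\delta\}$, $\delta>0$. Hence
$\hat\theta_{k,n}\overset{p}{\to}0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Since $\Sigma$ is invertible, $Q_k$ is positive also where $\theta_k=0$.
Indeed, $Q_1(0,\theta_2)=\Sigma_1>0$, and
$Q_2(\theta_1,0)=\mu(\rho\,q_2(\cdot,0))>0$ because $\rho>0$ and
$\Sigma_2>0$. With (\ref{ident}) and compactness we get
$\min_\Theta Q_k>0$. Then (\ref{basic}) and (\ref{unif}) give
$$
\hat v_k=O_p(1),\qquad k=1,2 .
$$

Put $V_k=Z_{k,n}(0)/\Sigma_k$. By Lemma \ref{lem:clt} and (\ref{origin}),
$$
(V_1,V_2)\overset{d}{\to}N(0,\Sigma^{-1}).
$$
Consider any sequence of random points $\theta\in\Theta$ whose rescaled
coordinates $v_1,v_2$ are $O_p(1)$. Such points tend to $0$ in probability.
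Therefore $Q_{k,n}(\theta)=\Sigma_k+o_p(1)$ by (\ref{unif}), and
$Z_{k,n}(\theta)=\Sigma_kV_k+o_p(1)$ by (\ref{equi}). Formula (\ref{exact})
becomes
\begin{equation}\label{square}
H_{k,n}(\theta)=\Sigma_k\{(v_k-V_k)^2-V_k^2\}+o_p(1).
\end{equation}
Fix $k$, and let $\tilde\theta_n$ be obtained from $\hat\theta_n$ by changing
its $k$th coordinate so that $v_k=V_k$. As $0$ is interior to $\Theta$, this
point lies in $\Theta$ with probability tending to one. Applying
(\ref{square}) to $\hat\theta_n$ and $\tilde\theta_n$, we find that, with
probability tending to one,
$$
0\ge H_{k,n}(\hat\theta_n)-H_{k,n}(\tilde\theta_n)
=\Sigma_k(\hat v_k-V_k)^2+o_p(1).
$$
Thus $\hat v_k=V_k+o_p(1)$ for $k=1,2$, and the theorem follows.
\end{proof}

\end{document}
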